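\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\A{\mathcal{A}}
\def\supp{\operatorname{supp}}
\def\rk{\operatorname{rk}}
\def\sign{\operatorname{sign}}

\begin{document}

\title{The Compression Limits of Least Element Relaxations for Tensor Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A feasible $Z$-tensor equation with nonnegative data has a least nonnegative solution, and this makes the $\ell_1$ relaxation of its sparsest solution problem exact. We determine how underdetermined a system with least solutions can be. If $k$ polynomial equations involve $n$ unknowns and have a least nonnegative solution for every feasible right-hand side, then $n\le 2^k+k-1$. For every $k$, a tensor of high order attains this bound, whereas the maximum for matrices is $2k$. The exponential gain disappears if every nonnegative vector with at most $s$ nonzero entries is determined by its support and its measurements. In that case, if the sparsest support is unique for all data near the measurements of one $(s-1)$-sparse vector, then $k\ge (n+s-1)/2$, whatever the degree. If it is unique for all data and the sparsest solutions are bounded on bounded data, then $k\ge n-\lfloor n/(s+1)\rfloor$. The last two bounds are attained by $Z$-tensors of every order.
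\end{abstract}

\section{Introduction}
\label{intro}

A nonnegative vector with at most $s$ nonzero entries can be recovered from $2s+1$ well chosen linear measurements, however long the vector is \cite{DT2005,WXT}. Savings of this kind are the reason for the interest in compressed sensing, and they have also been studied for polynomial models and measurements \cite{BGMV}. The usual guarantees, such as the restricted isometry property, are hard to check \cite{TP2014}. Least element theory \cite{CV1972,T1974} offers guarantees which can be read off from the signs of the data. Luo, Qi and Xiu \cite{LQX} considered the tensor complementarity problem
$$(TCP)\qquad x\ge 0,\quad \A x^{m-1}-b\ge 0,\quad \langle x,\A x^{m-1}-b\rangle=0,$$
where $b\ge0$ and $\A$ is a $Z$-tensor of order $m$, that is, a tensor with nonpositive off-diagonal entries. They proved that $(TCP)$ is equivalent to the system $\A x^{m-1}=b$, $x\ge0$, and that this system has a least solution whenever it has a solution. The least solution is both a sparsest solution and the unique solution of smallest $\ell_1$ norm. Later work has treated solvability \cite{GLQX}, computation \cite{XLX2017,Guo} and other classes of square tensors \cite{SDCW}.

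The theorem of \cite{LQX} uses $n$ equations for $n$ unknowns. Within its hypotheses none can be spared: if the unit vector $e_j$ is to be recovered from $b=\A e_j^{m-1}\ge0$, then the $j$th row of $\A$ must be nonzero. So let us drop the $Z$-structure and keep only its consequences. Let $F:\R^n\to\R^k$ be any polynomial map, and consider
$$(P_0)\qquad \min\ \|x\|_0\quad{\rm s.t.}\quad F(x)=b,\ x\ge0,$$
together with its relaxation
$$(P_1)\qquad \min\ e^Tx\quad{\rm s.t.}\quad F(x)=b,\ x\ge0.$$
How small can $k$ be if least solutions are to exist? Can tensors of high order do better than matrices? Could some other sign condition give exactness with $k\ll n$?

In this paper we give three sharp answers.
\begin{itemize}
\item[(a)] Suppose that $F$ depends on all $n$ variables and that every feasible $b$ has a least solution. Then
$$n\le 2^k+k-1,$$
and for every $k$ there is a tensor, of high order, for which equality holds (Theorems \ref{upper} and \ref{construction}). For matrices the largest possible $n$ is $2k$.
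\item[(b)] Suppose that every nonnegative vector with at most $s$ nonzero entries is determined by its support and its image under $F$. Suppose also that the solutions of $(P_0)$ share one support, for each feasible $b$ near the image of a single nonnegative vector with fewer than $s$ nonzero entries. Then
$$k\ge (n+s-1)/2$$
(Theorem \ref{half}). The second assumption holds if these $b$ have least solutions. It also holds if a condition on the signs of the coefficients guarantees, for these $b$, that $(P_1)$ has a unique solution which solves $(P_0)$.
\item[(c)] Suppose in addition that the support is unique for every feasible $b$, and that the solutions of $(P_0)$ stay bounded when $b$ does. Then
$$k\ge n-\lfloor n/(s+1)\rfloor$$
(Theorem \ref{blocks}). Moreover, the variables fall into disjoint blocks which obey a complementarity rule.
\end{itemize}
The bounds in (b) and (c) do not depend on the degree, and $Z$-tensors of every order attain them. The hypotheses concern all feasible $b$, or all those in an open set. Remark \ref{open} shows that the restriction $b\ge0$ of \cite{LQX} cannot take their place once the $Z$-structure is dropped.

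The closest earlier results concern linear systems. Cottle and Veinott \cite{CV1972} characterized polyhedra with least elements. Luo, Qin, Kong and Xiu \cite{LQKX} obtained exact relaxations for rectangular generalized $Z$-matrices and nonnegative data, and Zhao \cite{Zhao} studied the equivalence of $(P_0)$ and $(P_1)$ through the range space property. For linear $F$ our bounds are a matter of linear algebra. The difficulty lies in higher degree, where a set of variables can be independent although one of its subsets is not. We know of no earlier bounds of the kinds (a)--(c) for nonlinear systems. Two classical ideas drive the proofs: a branch of a real algebraic curve has only two halves \cite[\S3]{Milnor}, and a valuation of rank $\rho$ with real residues is compatible with at most $2^\rho$ orderings (the Baer--Krull theorem, see \cite[Chap.~10]{BCR}). We prove the forms in which we use them.

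Section \ref{sec:prelim} introduces regular supports and proves a lemma on multiple sparsest solutions. Result (a) is established in Section \ref{sec:least}, and results (b) and (c) in Section \ref{sec:exact}. Section \ref{sec:conc} lists what remains open.

We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, and $x^{[p]}=(x_1^p,\dots,x_n^p)$. For $S\subseteq[n]$, the vectors supported in $S$ form the subspaces $\R^S$ and $\C^S$. The nonnegative part of $\R^S$ is $\R^S_+$, and $O_S=\{x\ge0:\supp x=S\}$. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$. A \emph{form} is a real homogeneous polynomial. If the components of $F$ are forms of degree $m-1$, then $F(x)=\A x^{m-1}$ for a $k\times n\times\cdots\times n$ tensor $\A$ of order $m$. Unless stated otherwise, $F$ is an arbitrary polynomial map. Basic facts on semialgebraic sets and their dimension, including Sard's theorem, can be found in \cite{BCR}.

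\section{Least Elements and Regular Supports}
\label{sec:prelim}

This section isolates a property shared by several notions of exact relaxation, and then describes a situation in which the property fails.

\begin{definition}
A \emph{solution} for $b$ is a vector $x\ge0$ with $F(x)=b$, and $b$ is \emph{feasible} if it has a solution. A solution $x^*$ is \emph{least} if $x^*\le x$ for every solution $x$. It is \emph{sparsest} if it solves $(P_0)$, and then $\supp x^*$ is called a \emph{sparsest support} of $b$.
\end{definition}

\begin{proposition}\label{conditions}
A feasible $b$ has a unique sparsest support under each of the following conditions:

(i) $b$ has a least solution;

(ii) $(P_0)$ has a unique solution;

(iii) for every $w>0$, the function $w^Tx$ has a unique minimizer $x(w)$ among the solutions, and $x(w)$ is sparsest.
\end{proposition}

\noindent{\bf Proof.} Cases (i) and (ii) are clear. In case (iii), $x(w)$ is locally bounded and unique, hence continuous in $w$. Its support has constant size and cannot lose an element under small changes of $w$. So it is a fixed set $S$. Suppose that a solution $x'$ has $x'_i=0$ for some $i\in S$. For $w=e+\lambda e_i$ we have $w^Tx(w)\le e^Tx'$. As $\lambda\to\infty$, the vectors $x(w)$ accumulate at a solution supported in $S-i$, which is impossible. Thus every solution has support containing $S$. \qed

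\vskip 2mm
A positive rescaling of the variables preserves the signs of the coefficients of $F$ and turns $(P_1)$ into a weighted problem. Therefore (iii) follows from any sign condition which guarantees that $(P_1)$ has a unique solution and that it solves $(P_0)$.

\begin{definition}
For $S\subseteq[n]$, let $\rk S$ be the generic rank of the Jacobian of $F|_{\R^S}$. The set $S$ is \emph{regular} if $\rk S=|S|$. For $1\le s\le n$, the map $F$ is \emph{$s$-identifiable} if it is injective on $O_S$ whenever $|S|\le s$.
\end{definition}

A regular set has at most $k$ elements. By the constant rank theorem, $S$ is regular if $F$ is injective on a nonempty open subset of $O_S$. Let $V_S$ be the Zariski closure of $F(\C^S)$. It is irreducible and defined over $\R$, and its dimension is $\rk S$, which is also the dimension of $F(O_S)$. Put
$$\Sigma_t=\bigcup_{|S|\le t}V_S,\qquad \Sigma_{-1}=\emptyset .$$
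Then $\dim\Sigma_t\le t$. If $b\notin\Sigma_t$, every solution with $t+1$ nonzero entries is sparsest.

We shall use the local structure of a complex algebraic curve \cite[\S6]{Chirka}. Near a point $p$ it is a finite union of branches, any two of which meet only at $p$. Each branch has an injective holomorphic parametrization by a disc, $\zeta\mapsto\psi(\zeta)$ with $\psi(0)=p$, one component of which is $p_i+\zeta^\nu$.

\begin{lemma}\label{branch}
Let $T$ be regular and $a\in J\subseteq[n]\setminus T$. Suppose that $T+j$ is regular for all $j\in J$, and that $T+a+j$ is not regular for any $j\in J-a$. Then, for every $x^0\in\R^T_+$, every open neighborhood $\Omega$ of $F(x^0)$ contains a vector $b$ with at least $|J|/2$ sparsest supports.
\end{lemma}

\noindent{\bf Proof.} Let $t=|T|$ and $V=V_{T+a}$. For $j\in J-a$ the irreducible variety $V_{T+a+j}$ contains $V$, and both have dimension $t+1$. Hence $V_{T+a+j}=V$.

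Choose a coordinate projection $\pi:\C^k\to\C^t$ such that $G=\pi\circ F$ has a generically nonsingular Jacobian on $\R^T$. Choose $\xi\in O_T$ at which it is nonsingular and $F(\xi)\in\Omega$. Near $\xi$, the functions $g=G(x)$ and $z=x_J$ are holomorphic coordinates on $\C^{T\cup J}$, and real coordinates correspond to real points. Write $F=\Phi(g,z)$.

For all $g$ outside a proper algebraic subset of $\C^t$, the set $\Gamma=V\cap\pi^{-1}(g)$ has dimension at most one and $\Sigma_t\cap\pi^{-1}(g)$ is finite. Since $T+j$ is regular, some Taylor coefficient of positive order of $\tau\mapsto\Phi(g,\tau e_j)$ is a nonzero function of $g$. We can therefore fix a real $g$ close to $G(\xi)$ which has the two properties above, and for which $p=\Phi(g,0)\in\Omega$ and all the arcs
$$\gamma_j(\tau)=\Phi(g,\tau e_j),\qquad j\in J,$$
are nonconstant.

The arc $\gamma_a$ lies in exactly one branch $\beta$ of $\Gamma$ at $p$. For $j\in J-a$, the map $(\tau,\tau')\mapsto\Phi(g,\tau e_a+\tau'e_j)$ sends a small bidisc into $\Gamma$. A bidisc is not a finite union of proper analytic subsets, so the image lies in one branch, which must be $\beta$. Thus all the arcs $\gamma_j$ lie in $\beta$.

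Complex conjugation preserves $\beta$, because $\gamma_a(\tau)$ is real for real $\tau$. In the parameter $\zeta$ it is a continuous map $\zeta\mapsto\zeta'$ with $(\zeta')^\nu=\bar\zeta^{\,\nu}$. Hence $\zeta'=\omega\bar\zeta$ for a fixed root of unity $\omega$, and the fixed points form a line through $0$. So the real points of $\beta$ form two arcs issuing from $p$. For small $\tau>0$ each $\gamma_j$ covers an initial segment of one of them, and at least $|J|/2$ of the $\gamma_j$ cover a common segment. Take $b\in\Omega\setminus\Sigma_t$ on that segment. For each of these $j$ it has a solution with support $T+j$, and all these solutions are sparsest. \qed

\section{Polynomial Systems with Least Solutions}
\label{sec:least}

Here we assume only that least solutions exist. We first bound the number of unknowns, and then construct tensors that meet the bound.

\begin{theorem}\label{upper}
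Suppose that the polynomial map $F:\R^n\to\R^k$ depends on each of its variables, and that every feasible $b$ has a least solution. Then $n\le 2^k+k-1$.
\end{theorem}

\noindent{\bf Proof.} Let $\rho=\rk[n]\le k$. The algebra $\mathcal R=\R[F_1,\dots,F_k]$ has transcendence degree $\rho$. For a polynomial $f$, let $f_B$ be obtained by setting the variables outside $B$ to zero. For $w\in\R^n$ and $f\ne0$, let $v_w(f)$ be the least weight $w^T\alpha$ of a monomial $x^\alpha$ of $f$. Call $w$ \emph{generic} if its entries are linearly independent over $\Q$. In that case the monomial of least weight is unique, and we call it the initial monomial.

\vskip 1mm
\emph{Step 1. There is a nonzero $h\in\mathcal R$ such that, if $x\ge0$ and $h(x)\ne0$, the least solution for $F(x)$ has at most $\rho$ nonzero entries.}

Let $x^*$ be a least solution with support $S$, where $|S|>\rho$. Suppose that the Jacobian of $F|_{\R^S}$ has rank $\rho$ at $x^*$. Then the rank is constant nearby, so a smooth curve of solutions in $O_S$ passes through $x^*$ with nonzero tangent. Some entry drops below its value at $x^*$ along this curve, a contradiction. So the rank is less than $\rho$. By Sard's theorem all such values $F(x^*)$ lie in a semialgebraic set of dimension less than $\rho$. Take $h=g\circ F$, where the polynomial $g$ vanishes on this set but not on all of $F(\R^n)$.

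\vskip 1mm
\emph{Step 2. For generic $w$ there is a set $B(w)$ of $\rho$ variables which contains the variables of the initial monomial of every nonzero $f\in\mathcal R$. The exponents of these monomials span $\Q^{B(w)}$.}

Put $x(\tau)=(\tau^{w_1},\dots,\tau^{w_n})$. For small $\tau>0$ we have $h(x(\tau))\ne0$. Along some sequence $\tau\to0$, the least solution $y(\tau)\le x(\tau)$ for $F(x(\tau))$ therefore has a fixed support $B$ with $|B|\le\rho$. For nonzero $f\in\mathcal R$,
$$f(x(\tau))=f(y(\tau))=f_B(y(\tau)).$$
The left side has exact order $\tau^{v_w(f)}$. So $f_B\ne0$, and the right side is $O(\tau^{v_w(f_B)})$. Hence $v_w(f_B)\le v_w(f)$, and the initial monomial of $f$ occurs in $f_B$.

For the second assertion we use a standard count (compare \cite{KK2012}). The polynomials of degree at most $L$ in $\rho$ algebraically independent components of $F$ form a space of dimension $\binom{L+\rho}{\rho}$. By Gaussian elimination they have that many distinct initial exponents, all of size $O(L)$. A lattice of rank less than $\rho$ has only $O(L^{\rho-1})$ such points. So the exponents span a space of dimension at least $\rho$, and $|B|=\rho$.

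\vskip 1mm
Fix a generic $w$, and let $B=B(w)$ and $v=v_w$. Call a set $B'$ of size $\rho$ \emph{admissible} if it carries weights $w'_i$, $i\in B'$, linearly independent over $\Q$, such that
$$f_{B'}\ne0\quad\mbox{and}\quad v_{w'}(f_{B'})=v(f)\qquad\mbox{for all nonzero } f\in\mathcal R.$$
The set $B$ itself is admissible.

\vskip 1mm
\emph{Step 3. For every $j\notin B$ there is an admissible set $B'$ with $j\in B'\subseteq B+j$.}

Let $w(\lambda)$ be $w$ with its $j$th entry replaced by $\lambda$. Each $v_{w(\lambda)}(f)$ is continuous and nondecreasing in $\lambda$, and equals $v(f)$ for $\lambda\ge w_j$. If $f$ is a component of $F$ that involves $x_j$, it tends to $-\infty$ as $\lambda\to-\infty$. So there is a smallest $\lambda^*$ with $v_{w(\lambda^*)}=v$ on $\mathcal R\setminus\{0\}$.

If $\lambda<\lambda^*$ and $w(\lambda)$ is generic, then $j\in B(w(\lambda))$. Otherwise every initial monomial would be free of $x_j$, which would give $v_{w(\lambda)}=v$. Choose such values $\lambda\uparrow\lambda^*$ with a fixed set $B'=B(w(\lambda))$, and put $w'=w(\lambda^*)$. In the limit, $v(f)=v_{w'}(f_{B'})$ for all nonzero $f\in\mathcal R$. By Step 2 the values $v(f)$ span the $\rho$-dimensional $\Q$-space generated by the $w_i$, $i\in B$. Hence the $\rho$ numbers $w'_i$, $i\in B'$, form a basis of this space. No $w_i$ with $i\notin B$ belongs to it, so $B'\subseteq B+j$.

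\vskip 1mm
\emph{Step 4. There are at most $2^\rho$ admissible sets.}

Fix weights on each admissible set $B'$, using $w$ on $B$. Let $c_{B'}(f)$ be the coefficient of the monomial of least weight in $f_{B'}$. This is a multiplicative function of $f$. If $v(f)=v(g)$ and $\mu=c_B(f)/c_B(g)$, then $f-\mu g$ is zero or has a larger value of $v$. Hence $c_{B'}(f)=\mu c_{B'}(g)$. The sign of $c_{B'}(f)/c_B(f)$ therefore depends only on $v(f)$. It defines a homomorphism to $\{\pm1\}$ from the group generated by the values of $v$. That group is isomorphic to $\mathbb Z^\rho$, so there are only $2^\rho$ such homomorphisms.

Suppose that distinct admissible sets $B'$ and $B''$ give the same one. Let $x'(\tau)$ have the entries $\tau^{w'_i}$ on $B'$ and zero elsewhere, and define $x''(\tau)$ likewise. Each nonzero $f\in\mathcal R$ then has the same nonzero sign at $x'(\tau)$ and $x''(\tau)$ for small $\tau>0$. Membership in the semialgebraic set $F(\R_+^{B'})$ is decided by the signs of finitely many polynomials. So $F(x''(\tau))$ belongs to this set for small $\tau$. Its least solution is then supported in $B'\cap B''$, and $F(x''(\tau))\in\Sigma_{\rho-1}$. But some real polynomial $g$ vanishes on $\Sigma_{\rho-1}$ while $g\circ F\ne0$, and $g(F(x''(\tau)))\ne0$ for small $\tau$. This is a contradiction.

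\vskip 1mm
Steps 3 and 4 give $n-\rho+1\le2^\rho$, and the theorem follows from $\rho\le k$. \qed

\vskip 2mm
The proof suggests how to reach equality: the $2^k$ sign patterns of $F(x)$ should point to $2^k$ different variables. This requires forms whose signs always select a positive entry, and whose size is controlled by that entry. We first obtain the control up to a constant. Let $\Delta_N=\{y\in\R^N_+:e^Ty=1\}$.

\begin{lemma}\label{selector}
For every $N\ge1$ there are a constant $C>0$ and forms $Q,g_1,\dots,g_N$ on $\R^N$, none vanishing at a unit vector, with the following property. At each $y\in\Delta_N$ where none of these forms vanishes, exactly one $g_j(y)$ is positive, and for that $j$,
$$|Q(y)|\le C\,y_j^{\deg Q+1}.\eqno(3.1)$$
\end{lemma}

\noindent{\bf Proof.} For $N=1$ take $Q=g_1=y_1$ and $C=1$. Assume the statement for $N$. Replace both $g_1$ and $Q$ by $g_1Q^{2K}$, where $2K>\deg g_1$. The statement remains true with a new constant, since
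$$2K(\deg Q+1)\ge\deg(g_1Q^{2K})+1.$$
So we may assume $Q=g_1$. Let $D=\deg Q$ and $\lambda=2^{D+1}C$. For $y\in\R^{N+1}$ put
$$\hat y=(y_1+y_{N+1},y_2,\dots,y_N),\qquad h(y)=(e^Ty)\,Q(\hat y)-\lambda y_{N+1}^{D+1},$$
and define
$$Q'=Q(\hat y),\quad g_1'=h,\quad g'_j=g_j(\hat y)\ \ (2\le j\le N),\quad g'_{N+1}=-hQ'.$$
None of these forms vanishes at a unit vector, because $h(e_j)=Q(e_j)$ for $j\le N$ and $h(e_{N+1})=Q(e_1)-\lambda<0$.

Let $y\in\Delta_{N+1}$ be a point where none of them vanishes. If $g_j(\hat y)>0$ for some $j\ge2$, then $Q'<0$ and $h<0$. So $g'_j$ is the only positive form among $g_1',\dots,g_{N+1}'$, and (3.1) is inherited. Otherwise $Q'>0$, and exactly one of $g_1'$ and $g'_{N+1}$ is positive. If $g'_{N+1}>0$, then $h<0$ and $Q'<\lambda y_{N+1}^{D+1}$. If $g'_1>0$, then
$$\lambda y_{N+1}^{D+1}<Q'\le C(y_1+y_{N+1})^{D+1}.$$
This gives $y_{N+1}<y_1$, and hence $Q'\le\lambda y_1^{D+1}$. Thus the statement holds for $N+1$ with the constant $\lambda$. \qed

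\vskip 2mm
By (3.1), the form $g_j$ is the positive one at $e_j$. The next lemma removes the constant.

\begin{lemma}\label{tight}
Let $N\ge2$ and $\sigma^1,\dots,\sigma^N\in\{\pm1\}^k$. There are a positive integer $p$, a positive multiple $D$ of $p$, and forms $H_1,\dots,H_k$ of degree $D$ on $\R^N$, all divisible by $e^Ty^{[p]}$, such that

(i) $H_l(e_j)=\sigma^j_l$ for all $j$ and $l$;

(ii) if $y\ge0$ and no $H_l(y)$ is zero, then there is an index $j$ with
$$\sign H_l(y)=\sigma^j_l\quad\mbox{and}\quad |H_l(y)|\le y_j^D\qquad\mbox{for all } l.$$
\end{lemma}

\noindent{\bf Proof.} Take the forms of Lemma \ref{selector}. Let $\varepsilon_{jl}=1$ if $\sigma^j_l=-1$, and $\varepsilon_{jl}=2$ otherwise. Define
$$B_l(z)=\ell_l(z)\,(e^Tz)^{a_l}\,Q(z)^{2K}\prod_{j=1}^N(-g_j(z))^{\varepsilon_{jl}}.$$
Here the integers $a_l\ge1$ give all the $B_l$ a common degree $d$, and $2K$ exceeds the degree of $B_l/Q^{2K}$. The linear form $\ell_l$ has positive coefficients, chosen so that $|B_l(e_j)|=1$ for all $j$. If $z\ge0$ and $B_l(z)\neq0$, then exactly one $g_j(z)$ is positive. By (3.1) and homogeneity, there is a constant $C_1$ such that for this $j$,
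$$\sign B_l(z)=\sigma^j_l,\qquad |B_l(z)|\le C_1z_j^{d+1}/(e^Tz).\eqno(3.2)$$

Next choose an even $E>0$ with $N(1-1/N)^E\le 1/(2N)$, and put
$$\phi(y)=\sum_{j=1}^N y_j\Big(y_j-\frac{e^Ty-y_j}{N}\Big)^E .$$
Let $y\ge0$ have largest entry $y_i=1$ and second largest entry $t$. The $i$th term of $\phi$ lies in $(0,1-t/N]$, and every other term lies in $[0,\,t(1-1/N)^E]$. Hence
$$0<\phi(y)\le1-\frac t{2N},\qquad \phi(e_i)=1.\eqno(3.3)$$

For a large integer $q$, set $p=q(E+1)$ and
$$H_l(y)=B_l(y^{[p]})\,\phi(y)^q .$$
These forms have degree $D=p(d+1)$, are divisible by $e^Ty^{[p]}$, and satisfy (i). In (ii) we may normalize $y$ as in (3.3). Let $j$ be the index that (3.2) assigns to $z=y^{[p]}$. The signs are then correct.

If $t\ge1/2$, then (3.2), (3.3) and $e^Tz\ge1$ give
$$|H_l(y)|\le C_1\Big(1-\frac1{4N}\Big)^q y_j^D\le y_j^D$$
for large $q$. If $t<1/2$, then $\|z-e_i\|_\infty= t^p<2^{-p}$. For large $q$ this forces $g_i(z)>0$, so $j=i$ and $y_j=1$. Moreover $|B_l(z)|\le1+C_2t^p$, where $C_2$ is a Lipschitz constant of the $B_l$ on the unit cube. For large $q$ we have $C_2t^p\le t/(2N)$, and so
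$$|H_l(y)|\le\Big(1+\frac t{2N}\Big)\Big(1-\frac t{2N}\Big)\le1=y_j^D.$$
All the requirements on $q$ are independent of $y$. \qed

\begin{theorem}\label{construction}
For every $k\ge1$ there are an order $m$ and a tensor map $F(x)=\A x^{m-1}$ from $\R^n$ to $\R^k$, with $n=2^k+k-1$, such that every feasible $b$ has a least solution and every variable is positive in some least solution.
\end{theorem}

\noindent{\bf Proof.} Let $N=2^k$, let $\sigma^1,\dots,\sigma^N$ list all of $\{\pm1\}^k$, and apply Lemma \ref{tight}. Write $x=(u,y)\in\R^{k-1}\times\R^N$ and $P(y)=e^Ty^{[p]}$. Define
$$G_l(x)=\frac{u_l^DH_l(y)}{P(y)^{D/p}}\quad(l<k),\qquad G_k(x)=H_k(y),$$
and
$$F(x)=\theta(G(x))\,G(x),\qquad \theta(\gamma)=(\gamma_1\cdots\gamma_{k-1})^2\gamma_k^{2kD}.$$
The denominator of each component of $F$ divides $P^{(2k-1)D/p}$, while $P^{2kD}$ divides $G_k^{2kD}$. So the components of $F$ are forms. They have a common degree and vanish at $y=0$.

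For $b=0$ the least solution is $0$. Let $b\ne0$ be feasible. The map $\gamma\mapsto\theta(\gamma)\gamma$ sends vectors with a zero entry to $0$. It maps every other ray injectively into itself. Hence all solutions $x=(u,y)$ have the same value $\gamma=G(x)$, and $\gamma$ has no zero entry. Let $\sigma^j$ be its sign vector. By Lemma \ref{tight}(ii) and $y_j^p\le P(y)$, every solution satisfies
$$|\gamma_k|\le y_j^D,\qquad |\gamma_l|\le u_l^D\quad(l<k).$$
Define $x^*$ by $u^*_l=|\gamma_l|^{1/D}$ and $y^*=|\gamma_k|^{1/D}e_j$. By Lemma \ref{tight}(i), $G(x^*)=\gamma$. Thus $x^*$ is the least solution. In particular, $(e,e_j)$ is a least solution for every $j$. \qed

\section{Exact Relaxation for Identifiable Signals}
\label{sec:exact}

The map of Theorem \ref{construction} locates one entry among $2^k$, but it needs all $k-1$ entries of $u$ to be positive. It vanishes on every nonnegative vector with fewer than $k$ nonzero entries. We now show that such a defect is unavoidable when $n>2k$.

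\begin{theorem}\label{half}
Let $F:\R^n\to\R^k$ be an $s$-identifiable polynomial map. Let $x^0\ge0$ have fewer than $s$ nonzero entries, and let $\Omega$ be an open neighborhood of $F(x^0)$. If no $b\in\Omega$ has more than $L$ sparsest supports, then
$$n-s+1\le 2L\,(k-s+1).$$
\end{theorem}

\noindent{\bf Proof.} Choose $T_0\supseteq\supp x^0$ with $|T_0|=s-1$. It is regular, and so is $T_0+j$ for every $j$. Form regular sets $T_i=T_{i-1}+a_i$, $i=1,\dots,r$, by adding one new element at a time until this is no longer possible. Then $s-1+r=|T_r|\le k$.

For $j\notin T_r$, let $i(j)$ be the least $i$ for which $T_i+j$ is not regular. We have $1\le i(j)\le r$. The sets
$$J_i=\{a_i\}\cup\{j\notin T_r:i(j)=i\},\qquad i=1,\dots,r,$$
partition $[n]\setminus T_0$. Lemma \ref{branch} applies with $T=T_{i-1}$, $a=a_i$ and $J=J_i$, and it gives $|J_i|\le2L$. Hence $n-s+1\le2Lr\le 2L(k-s+1)$. \qed

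\begin{corollary}\label{cor}
Let $F$, $x^0$ and $\Omega$ be as in Theorem \ref{half}. If each feasible $b\in\Omega$ has a unique sparsest support, in particular if it satisfies one of the conditions of Proposition \ref{conditions}, then $k\ge(n+s-1)/2$.
\end{corollary}

A linear map that depends on all its variables is $1$-identifiable. So for matrices the hypotheses of Theorem \ref{upper} give $n\le2k$, which is attained by $(I,-I)$. The following example shows that Corollary \ref{cor} is sharp for all $n$, $s$ and $m\ge2$.

\begin{example}
Let $q=\lceil(n-s+1)/2\rceil$, and let $W$ be the $(s-1)\times q$ Cauchy matrix with entries $1/(i+j)$. For $x=(u,y,z)\in\R^{s-1}\times\R^q\times\R^q$ put
$$F(x)=\big(u^{[m-1]}-Wy^{[m-1]},\ y^{[m-1]}-z^{[m-1]}\big).$$
If $n-s+1$ is odd, delete the last variable of $z$. There are $\lceil(n+s-1)/2\rceil$ equations. With zero rows for the variables $z$, they are the rows of a $Z$-tensor.

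As a linear map of $x^{[m-1]}$, the map $F$ has kernel vectors of the form $(W\omega,\omega,\omega)$. All square submatrices of $W$ are nonsingular. So if $\omega$ has $r\ge1$ nonzero entries, then $W\omega$ has at least $s-r$, and the kernel vector has at least $s+r$. Hence $F$ is $s$-identifiable. Take $x^0=(e,0,0)$, and let $\Omega$ consist of the $b$ whose first $s-1$ entries are positive. For feasible $b\in\Omega$, the solution with $y_jz_j=0$ for all $j$ is least.
\end{example}

A stronger bound holds if the sparsest solutions do not blow up. We call $F$ \emph{stable} if, for every bounded set of right-hand sides, the set of all their sparsest solutions is bounded. For a tensor map this means that $\|x\|^{m-1}\le c\|F(x)\|$ for some constant $c$ and all sparsest solutions $x$. Stability restores a basic property of linear independence, by a parity argument of the kind used in degree theory.

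\begin{lemma}\label{hereditary}
Let $F$ be stable, and suppose that every feasible $b$ has a unique sparsest support. Then every subset of a regular set is regular.
\end{lemma}

\noindent{\bf Proof.} Let $B$ be regular. The points $x\in O_B$ with $F(x)\notin\Sigma_{|B|-1}$ are sparsest solutions, and they are dense in $\R^B_+$. By stability, $\{x\in\R^B_+:\|F(x)\|<R\}$ is bounded for every $R$. So $F$ is proper on $\R^B_+$.

Let $Y_S$ be the semialgebraic set of those $b$ which have a finite, odd number of solutions in $O_S$. We show by induction that $\dim Y_S=|S|$ for all $S\subseteq B$. Since $Y_S\subseteq F(O_S)$, this proves the lemma. The case $S=\emptyset$ is clear. Let $T=S-a$ for some $a\in S$, let $t=|T|$, and assume $\dim Y_T=t$.

Choose $\pi$ and $G=\pi\circ F$ for $T$ as in Lemma \ref{branch}. The projection $\pi$ is generically finite on $V_T$, so $\pi(Y_T)$ has interior points in $\R^t$. By Sard's theorem there is a nonempty open set of points $g\in\pi(Y_T)\setminus\pi(\Sigma_{t-1})$ which are regular values of $G$ on $\R^S$ and on each $\R^{S-i}$, $i\in S$. For such a $g$, the set
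$$\Gamma=\{x\in\R^S_+:G(x)=g\}$$
is a closed analytic curve with boundary, with finitely many components. Its boundary consists of its points with exactly $t$ nonzero entries, and its other points lie in $O_S$.

Take $b\in Y_T$ with $\pi(b)=g$. The compact set $Z=\Gamma\cap F^{-1}(b)$ contains an odd number of boundary points. Indeed, these points are sparsest solutions, so they are exactly the solutions in $O_T$. By analyticity, $Z$ consists of whole components of $\Gamma$ and finitely many isolated points. A compact component has zero or two boundary points. So an odd number of the isolated points lie on the boundary.

One arc of $\Gamma$ leaves each isolated boundary point, and two leave each other isolated point. The total number of arcs is odd, and $\|F-b\|$ increases strictly along each of them at first. By properness, for small $\varepsilon>0$ the points of $\Gamma$ with $\|F-b\|=\varepsilon$ consist of exactly one point on each arc. These points lie in $O_S$, and their number is odd. Hence some $b'\in Y_S$ has $\pi(b')=g$ and $\|b'-b\|=\varepsilon$. Thus $Y_S\cap\pi^{-1}(g)$ is infinite for an open set of $g$, and $\dim Y_S=t+1$. \qed

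\begin{theorem}\label{blocks}
Let $F:\R^n\to\R^k$ be a stable, $s$-identifiable polynomial map, and suppose that every feasible $b$ has a unique sparsest support. Then
$$k\ge n-\Big\lfloor\frac n{s+1}\Big\rfloor .$$
More precisely, there are $d\ge n-k$ disjoint sets $C_1,\dots,C_d\subseteq[n]$, each with more than $s$ elements, such that a dense subset of the complementarity set
$$\mathcal C=\Big\{x\ge0:\ \prod_{i\in C_l}x_i=0,\ \ l=1,\dots,d\Big\}$$
consists of sparsest solutions. If $(P_0)$ never has more than one solution, then every sparsest solution lies in $\mathcal C$.
\end{theorem}

\noindent{\bf Proof.} Let $C_1,\dots,C_d$ be the minimal nonregular sets, which we call circuits. Each has more than $s$ elements. By Lemma \ref{hereditary}, a set is regular if and only if it contains no circuit.

Suppose that two distinct circuits $C$ and $C'$ meet, and choose them with $U=C\cup C'$ as small as possible. Pick $a\in C\cap C'$, $i\in C\setminus C'$ and $j\in C'\setminus C$. A circuit in $U-j$ is not contained in $C'-j$, so it meets $C$. By the choice of $U$ it equals $C$. Likewise $C'$ is the only circuit in $U-i$. Put $T=U\setminus\{a,i,j\}$. Then $T$, $T+a$, $T+i$ and $T+j$ are regular, while $T+a+i$ and $T+a+j$ are not. Lemma \ref{branch} with $J=\{a,i,j\}$ gives a right-hand side with two sparsest supports, a contradiction.

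So the circuits are disjoint, and $d\le n/(s+1)$. Removing one element from each leaves a regular set, whence $n-d\le k$. The set $\mathcal C$ is the union of the $O_S$ with $S$ regular, and the sparsest solutions are dense in each of these.

Finally, the sparsest solutions in any $O_S$ form a relatively open set. For if $x^\nu\to x$ in $O_S$ and no $x^\nu$ is sparsest, then by stability sparsest solutions for $F(x^\nu)$ accumulate at a solution for $F(x)$ with fewer than $|S|$ nonzero entries. If $(P_0)$ never has two solutions, $F$ is injective on this open set. So the set is empty unless $S$ is regular. \qed

\begin{example}\label{ex2}
Choose $\lfloor n/(s+1)\rfloor$ disjoint blocks of $s+1$ indices, and one index $a$ in each block. Take the equation $x_i^{m-1}-x_a^{m-1}=b_i$ for every other index $i$ of the block, and $x_i^{m-1}=b_i$ for every index outside the blocks. With zero rows for the indices $a$, these are the rows of a $Z$-tensor. For feasible $b$, exactly one solution has a zero in each block, and it is both least and the only sparsest solution. The map is stable and $s$-identifiable, and $k=n-\lfloor n/(s+1)\rfloor$. So Theorem \ref{blocks} is sharp for all $n$, $s$ and $m\ge2$.
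\end{example}

We close this section with three remarks on the hypotheses. In the first two, $n\ge2s$ and $W$ is a $2s\times n$ Vandermonde matrix with distinct positive nodes. It is injective on the $s$-sparse vectors.

\begin{remark}
Polynomial maps cannot be replaced by semialgebraic maps of any finite smoothness. For $x\ge0$ put
$$r_i(x)=x_i\prod_{J}\max\Big\{0,\ 1-x_i^{-s}\prod_{j\in J}x_j\Big\},$$
where $J$ runs over the $s$-subsets of $[n]-i$, and $r_i(x)=0$ if $x_i=0$. Then $r(x)\le x$, and $r(x)=x$ if $x$ is $s$-sparse. Also $r(x)$ is always $s$-sparse: among any $s+1$ indices, $r_i$ vanishes for the one with the smallest $x_i$. Hence for $F(x)=Wr(x)^{[M]}$ the vector $r(x)$ is the least solution for $F(x)$. This map is homogeneous, stable and $s$-identifiable, with $k=2s$ for all $n$. It is of class $C^q$ if $M>sq+1$, since the derivatives of $r_i^M$ up to order $q$ are $O(x_i^{M-sq})$ on bounded sets.
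\end{remark}

\begin{remark}\label{open}
It is not enough to assume least solutions for $b\ge0$. Let
$$F(x)=\Big(Wx^{[s+1]},\ -\sum_{|J|=s+1}\prod_{j\in J}x_j\Big).$$
(Such monomials are used to enforce sparsity in \cite{TWD}.) For $x\ge0$ we have $F(x)\ge0$ exactly when $x$ is $s$-sparse. So every feasible $b\ge0$ has a single solution, although $k=2s+1$. Here the restriction $b\ge0$ simply excludes all other signals.
\end{remark}

\begin{remark}\label{polygon}
Uniqueness of the sparsest support cannot be dropped, at least for $s=1$. Let the columns of a $2\times n$ matrix be distinct positive unit vectors. For every feasible $b$, problem $(P_1)$ has a unique solution. It uses one column if $b$ is a multiple of that column, and otherwise the two columns adjacent to $b$. So it always solves $(P_0)$.
\end{remark}

\section{Conclusions}
\label{sec:conc}

We have determined how far the least element argument of \cite{LQX} extends to underdetermined systems. If least solutions exist for all feasible data, then $k$ polynomial equations can involve $2^k+k-1$ unknowns and no more, against $2k$ for linear equations. If each single entry must also be identifiable, the limit is $2k$ in every degree. For stable, $s$-identifiable systems with unique sparsest supports, no polynomial map saves more equations than the $Z$-tensor of Example \ref{ex2}.

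Three questions are left open. First, the order of the tensor in Theorem \ref{construction} grows with $k$, and we do not know the best bound for a fixed order $m\ge3$. Second, for $s\ge2$ we do not know whether the inequality of Theorem \ref{blocks} holds without stability; in that case we have only the bound of Corollary \ref{cor}. Third, our results do not cover polynomial systems in which $(P_1)$ always finds a sparsest solution but the sparsest support is not unique, as in Remark \ref{polygon}.

\end{document}
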